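# One Tree Packing for All Terminal Sets in Node Weighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fractional packings of connected sets in an undirected graph with node capacities and $k$ terminals. Moss and Rabani packed such sets through one fixed root. We ask whether a single packing can serve every root, and indeed every set of terminals, at once. For a set $U$ of at least two terminals, let $\kappa(U)$ be the least capacity of a node cut separating two members of $U$, where the cut may contain terminals. In deterministic polynomial time we construct one packing in which every such $U$ lies in sets of total weight $\Omega(\kappa(U)/(\log k\log|U|))$. We show that this bound is tight for every size of $U$ from 2 up to a fixed power of $k$. As a consequence, we obtain a Lagrangian multiplier preserving $O(\log k)$-approximation for node weighted prize collecting Steiner forest. With node costs, a logarithmic guarantee of this kind was known only when all demands share a root.

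## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ nodes and non-negative rational node weights $d$. Let $R\subseteq V$ be a set of $k\ge2$ *terminals*. A *packing* assigns non-negative weights to connected node sets (equivalently, to trees) so that the sets containing any node $v$ have total weight at most $d(v)$. The *coverage* of $U\subseteq R$ is the total weight of the sets that contain all of $U$.

A node set *separates* two distinct nodes $u,t$ if it meets every path between them. It may contain $u$ or $t$. Let $\kappa(u,t)$ be the least weight of such a set, and for $|U|\ge2$ let $\kappa(U)$ be the minimum of $\kappa(u,t)$ over the pairs in $U$. No packing gives $U$ coverage above $\kappa(U)$. We say that a node set $X$ *joins* $U$ if $U$ lies in one component of $G[X]$. Logarithms are to base 2.

Moss and Rabani (2007) base their algorithms for the budget and quota problems on a rooted packing theorem. Suppose that $d\le1$, that $d(r)=1$ for a root $r$, and that $\kappa(r,v)=d(v)$ for all $v\ne r$. Their theorem gives a packing in which each pair $\{r,v\}$ has coverage $\Omega(\kappa(r,v)/\log n)$. The packing depends on $r$, and it need not put two other nodes in a common set.

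We ask whether the root is needed. How well can one packing cover all pairs, or all sets of terminals, simultaneously? Our first theorem shows that covering all pairs still costs only one logarithm.

**Theorem 1.** There is an absolute constant $C$ such that, given $G$, $d$ and $R$, one can compute in deterministic polynomial time

1. a packing in which every $U\subseteq R$ with $|U|\ge2$ has coverage at least
$$\frac{\kappa(U)}{C\log k\,\log|U|};$$
2. a probability distribution on node sets $X$ such that, for every $v\in V$ and every $U\subseteq R$ with $|U|\ge2$,
$$\Pr[v\in X]\le C\log k\cdot d(v),\qquad \Pr[X\text{ joins }U]\ge\min\Big\{1,\frac{\kappa(U)}{\log|U|}\Big\}.$$

The factors depend neither on $n$ nor on the range of the weights. Taking $R=V$ and keeping the component of $r$ recovers both parts of the theorem of Moss and Rabani. Our second theorem shows that the product of the two logarithms is necessary.

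**Theorem 2.** For infinitely many $k$ there is a node weighted graph with $k$ terminals and at most $2k$ nodes that has the following property. For every integer $q$ with $2\le q\le k^{1/22}$ and every packing, some set $U$ of $q$ terminals with $\kappa(U)>0$ has coverage $O(\kappa(U)/(\log k\log q))$. Moreover, $U$ can be chosen so that a packing designed for $U$ alone gives it coverage $\kappa(U)$.

Our main application is to the *prize collecting* problem. The input consists of non-negative node costs $c$ and demands $U_1,\dots,U_h\subseteq R$ with non-negative penalties $\pi_i$. A solution is a node set $X$. It pays $c(X)$ plus the total penalty $\bar\pi(X)$ of the demands that it does not join. When all demands are pairs, this is node weighted prize collecting Steiner forest.

**Theorem 3.** If every demand has between 2 and $q$ terminals, then one can find in deterministic polynomial time a set $X$ with
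$$c(X)+\beta\,\bar\pi(X)\le\beta\cdot\mathrm{LP},\qquad \beta=O(\log k\log q),$$
where LP is the optimal value of the cut relaxation.

A guarantee of this form, which loses nothing on the penalties, is called *Lagrangian multiplier preserving* (LMP). For pairs the factor is $O(\log k)$. This is optimal up to a constant unless P = NP, since the problem contains set cover (Dinur and Steurer (2014)).

Earlier work treats either a common root or a common connectivity value. Klein and Ravi (1995) give an $O(\log k)$-approximation for node weighted Steiner forest without penalties. Moss and Rabani derive their packing from a rooted LMP algorithm, extending a method of Carr and Vempala (2000). Könemann, Sadeghian, and Sanità (2013) found an error in that algorithm and replaced it with a different rooted LMP $O(\log n)$-approximation. For arbitrary pairs, Chekuri, Ene, and Vakilian (2012) and Bateni, Hajiaghayi, and Liaghat (2018) give logarithmic approximations without the LMP property. For edge costs, Könemann et al. (2017) describe the equivalence between LMP algorithms and distributions on forests, and show that the LMP factor of the cut relaxation is at least 4. Cheriyan and Salavatipour (2007) pack element-disjoint trees on one fixed set $U$ with a loss of $O(\log|U|)$. Chekuri and Korula (2009) treat several sets of a common connectivity with a polylogarithmic loss.

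The obvious approach to our question is threshold rounding (Bienstock et al. (1993)). For each power of two $\theta$, called a *level*, one packs forests that join all pairs of connectivity at least $\theta$. Each level costs a logarithmic factor, and a node can matter to logarithmically many levels. For $R=V$ the total loss is $O(\log^2n)$. By Theorem 2 this cannot be improved for large sets. For small sets, Theorem 1 improves it by making the average cost of a level constant.

Our proof reduces connectivity to a covering problem with one requirement for each terminal and each distance scale. This viewpoint comes from the online algorithms of Berman and Coulston (1997), Hajiaghayi, Liaghat, and Panigrahi (2017), and Borst, Eliáš, and Venzin (2025). The closest rounding scheme is that of Koutsoutis, Lerner, Levin, and Yu (2026), who work at a single level. They sample nodes at $O(\log k)$ times their fractional value and charge the remaining cost to disjoint regions, one scale at a time.

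We cannot afford that sampling rate at every level. The new ingredient is a rate that depends on the surroundings of a node. At level $\theta$, a node is oversampled according to the number of larger scales at which the weight around it is close to $\theta$. Each scale then contributes to essentially one level, so the numbers of scales and levels are added rather than multiplied.

Section 2 presents the rounding algorithm, and Section 3 derives Theorem 1 from it. Sections 4 and 5 prove Theorems 2 and 3.

## 2 Rounding at All Levels

In this section we are also given non-negative rational node costs $c$ and a non-empty set $\Theta$ of at most $k^3$ levels. We construct one node set $X_\theta$ for each $\theta\in\Theta$.

Write $c\cdot d=\sum_vc(v)d(v)$. If $c\cdot d=0$, then the set $\{v\mid d(v)>0\}$ costs nothing and joins every pair with $\kappa>0$, and we use it at every level. Otherwise we scale $c$ so that $c\cdot d=1$.

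### 2.1 The Algorithm

Let $\ell(u,v)$ be the least cost of a path from $u$ to $v$, counting both ends, so that $\ell(u,u)=c(u)$. Put $\delta(u,v)=\ell(u,v)-c(v)$ and $\ell(R,v)=\min_{u\in R}\ell(u,v)$. Then
$$\delta(u,w)\le\delta(u,v)+\delta(v,w),\qquad \delta(v,u)\le\delta(u,v)+c(v).\tag{1}$$

A *scale* is an integer power of 4. Let $M=4k|\Theta|$, so $\log M=O(\log k)$. The scales used at level $\theta$ are
$$S_\theta=\{\rho\mid \rho\text{ is a scale and }1/M<\theta\rho\le1\}.$$
The smallest of them, denoted $\sigma_\theta$, satisfies $\theta\sigma_\theta\le1/(k|\Theta|)$. The largest exceeds $1/(4\theta)$.

At scale $\rho$ we treat nodes of cost below $\rho$ separately from the others. For a terminal $u$, a node $w$ and a number $a>0$, define
$$B_\rho(u)=\Big\{v\;\Big|\;c(v)<\rho,\ \ \delta(u,v)\le\rho,\ \ \ell(R,v)\ge\frac{\rho}{4k}\Big\},\qquad m_\rho(u)=\frac1\rho\sum_{v\in B_\rho(u)}c(v)d(v),$$
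$$H_\rho(w,a)=\{v\mid c(v)\ge\rho,\ \ \delta(w,v)\le a\rho\},\qquad W_\rho(w)=d(H_\rho(w,3)).$$

The *net* $P_\rho$ is built greedily. Scan the terminals of cost below $\rho$ in non-increasing order of $m_\rho$, and keep $u$ if $B_\rho(u)$ is disjoint from $B_\rho(p)$ for every $p$ kept so far. If $v\in B_\rho(u)\cap B_\rho(p)$, then (1) gives $\delta(u,p)\le\delta(u,v)+\delta(p,v)+c(v)\le3\rho$. Hence for every terminal $u$ with $c(u)<\rho$,
$$\text{some }p\in P_\rho\text{ has }m_\rho(p)\ge m_\rho(u)\text{ and }\delta(u,p)\le3\rho.\tag{2}$$

A node $v$ is a *hub* of level $\theta$ if $\sigma_\theta\le c(v)\le1/\theta$. Its sampling rate is
$$\lambda_\theta(v)=d(v)\Bigg(\frac1\theta+\sum_{\substack{\rho\in S_\theta:\ \rho>c(v),\\ W_\rho(v)\ge\theta}}\frac1{W_\rho(v)}\Bigg).\tag{3}$$

A *disk* is a pair $(p,\tau)$ consisting of a center $p\in V$ and a radius $\tau\ge c(p)$. Two disks are *close* if there is a path between their centers whose inner nodes cost at most 20 times the smaller radius. The algorithm, given in Figure 1, buys disks and links those that are close.

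> **Disks**
>
> For each $\theta\in\Theta$:
>
> 1. Buy $(u,\max\{c(u),\sigma_\theta\})$ for every terminal $u$ with $d(u)\ge\theta$.
> 2. Buy $(p,\rho)$ for every $\rho\in S_\theta$ and every $p\in P_\rho$ with $m_\rho(p)\ge\theta$.
> 3. Sample each hub $v$ of level $\theta$ independently with probability $\min\{1,\lambda_\theta(v)\}$. Buy $(v,c(v))$ if $v$ is sampled.
> 4. Take a maximal spanning forest of the closeness graph on the disks bought at this level. Let $X_\theta$ consist of their centers and, for each forest edge, a path witnessing closeness.

Figure 1: Algorithm **Disks**.

### 2.2 Analysis

For a level $\theta$ and distinct terminals $u,t$, let
$$s(\theta,u,t)=\min\Big\{k,\Big\lfloor\frac{\kappa(u,t)}{256\,\theta}\Big\rfloor\Big\}.$$
We show that $X_\theta$ fails to join $u$ and $t$ with probability at most $4^{-s(\theta,u,t)}$. Section 3 needs this in the following deterministic form.

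**Theorem 4.** There is a $\gamma=O(\log k)$ with the following property. Given costs $c$ and non-negative rational numbers $w(\theta,u,t)$, one can find in deterministic polynomial time sets $(X_\theta)_{\theta\in\Theta}$ such that
$$\sum_\theta\theta\,c(X_\theta)+\sum_{\substack{(\theta,u,t):\\X_\theta\text{ does not join }\{u,t\}}}w(\theta,u,t)\ \le\ \gamma\,(c\cdot d)+\sum_{(\theta,u,t)}4^{-s(\theta,u,t)}\,w(\theta,u,t).$$

**Proof.** We analyze the randomized algorithm in four lemmas and then fix its coins. Let $\mathrm{rad}_\theta$ be the total radius bought at level $\theta$.

**Lemma 5.** We always have $c(X_\theta)\le21\,\mathrm{rad}_\theta$. Moreover, $\sum_\theta\theta\,\mathbb E[\mathrm{rad}_\theta]=O(\log k)$.

**Proof.** Root each tree of the forest in Step 4. Charge to each disk its center and the inner nodes of the path to its parent. This charge is at most 21 times its radius, which proves the first claim.

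For the second claim we use repeatedly that the powers of two not exceeding $x$ sum to at most $2x$. The contribution of Step 1 is at most
$$\sum_{u\in R}2c(u)d(u)+\sum_\theta k\theta\sigma_\theta\le3.$$

The contribution of Step 2 is at most
$$2\sum_\rho\sum_{p\in P_\rho}\rho\,m_\rho(p)=2\sum_\rho\sum_{p\in P_\rho}\sum_{v\in B_\rho(p)}c(v)d(v).$$
For a fixed $\rho$, the sets $B_\rho(p)$ with $p\in P_\rho$ are disjoint. A node $v$ in one of them satisfies $\rho/(4k)\le\ell(R,v)<2\rho$, which holds for only $O(\log k)$ scales. So this contribution is $O(\log k)$.

For Step 3, fix a node $v$. It is a hub only when $1/M<\theta c(v)\le1$, which holds for $O(\log M)$ levels. At all these levels, the scales appearing in (3) lie between $c(v)$ and $Mc(v)$, and there are $O(\log M)$ such scales. Each such scale $\rho$ adds at most
$$d(v)\sum_{\theta\le W_\rho(v)}\frac{\theta}{W_\rho(v)}\le2d(v)$$
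to the sum of $\theta\lambda_\theta(v)$ over these levels. That sum is therefore $O(\log M)\,d(v)$. Multiplying by $c(v)$ and summing over $v$ gives $O(\log k)$. ■

The next lemma is where the node cuts enter.

**Lemma 6.** Let $u,t$ be terminals with $\kappa=\kappa(u,t)>0$. Then $\ell(u,t)\le1/\kappa$, and every scale $\rho\le\ell(u,t)$ satisfies
$$m_\rho(u)+d(H_\rho(u,1))\ge\kappa/2.$$

**Proof.** For $0\le a<\ell(u,t)$, let $\Gamma_a=\{v\mid\delta(u,v)\le a<\ell(u,v)\}$. On any path from $u$ to $t$, the first node $v$ with $\ell(u,v)>a$ belongs to $\Gamma_a$. Thus $d(\Gamma_a)\ge\kappa$. A node $v$ lies in $\Gamma_a$ for a set of values $a$ of measure at most $c(v)$. Integrating over $a$ gives $\kappa\,\ell(u,t)\le c\cdot d=1$.

Now put $\varepsilon=\rho/(4k)$. Discard from $[0,\rho)$ every $a$ with $|a-\delta(u,u')|<\varepsilon$ for some terminal $u'$. The remaining values have measure at least $\rho/2$.

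Suppose that $v\in\Gamma_a$ and $\ell(u',v)<\varepsilon$ for a terminal $u'$. By (1),
$$a<\ell(u,v)\le\delta(u,u')+\ell(u',v)<\delta(u,u')+\varepsilon$$
and
$$\delta(u,u')\le\delta(u,v)+\ell(v,u')<a+\varepsilon.$$
So $a$ is not among the remaining values. Consequently $\Gamma_a\subseteq B_\rho(u)\cup H_\rho(u,1)$ for every remaining $a$. Integrating over these values gives
$$\kappa\rho/2\le\rho\,m_\rho(u)+\rho\,d(H_\rho(u,1)).\qquad\blacksquare$$

For the next two lemmas, fix $\theta,u,t$ with $s=s(\theta,u,t)\ge1$. Then $d(u),d(t)\ge\kappa(u,t)\ge256s\theta$, so Step 1 buys disks centered at $u$ and at $t$. We say that a disk $(p,\tau)$ bought at level $\theta$ *serves* $u$ at scale $\rho$ if $\tau\ge\rho$ and $\delta(u,p)\le4\rho$.

**Lemma 7.** If both $u$ and $t$ are served at every $\rho\in S_\theta$ with $\rho\le\ell(u,t)$, then $X_\theta$ joins them.

**Proof.** Let $\rho^*$ be the largest such scale, or $\sigma_\theta$ if there is none. By Lemma 6, $\ell(u,t)\le1/(256\theta)$, which is below the largest scale of $S_\theta$. Hence $\ell(u,t)<4\rho^*$.

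For each scale from $\sigma_\theta$ to $\rho^*$, choose a disk serving $u$, starting with the disk that Step 1 buys at $u$. The disks chosen for $\rho$ and $4\rho$ both have radius at least $\rho$. There is a walk between their centers, through $u$, whose other nodes cost at most $4\rho+16\rho$. So these disks are equal or close. Do the same for $t$.

Between the centers of the two disks chosen for $\rho^*$ there is a walk, through $u$ and $t$, whose other nodes cost at most $4\rho^*+\ell(u,t)+4\rho^*\le12\rho^*$. These disks too are equal or close. Thus the disks at $u$ and $t$ lie in one component of the closeness graph, and Step 4 connects their centers. ■

Call $\rho\in S_\theta$ *critical* for $u$ if $c(u)<\rho\le\ell(u,t)$ and $m_\rho(u)<\theta$. Let $I$ be the set of critical scales. At every other scale required by Lemma 7, $u$ is served with certainty: by Step 1 if $\rho\le c(u)$, and otherwise by Step 2 and (2).

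For $\rho\in I$, define
$$y_\rho=d(H_\rho(u,4))/\theta,\qquad N_\rho=\{v\in H_\rho(u,4)\mid c(v)\le1/\theta\}.$$
Every node of $N_\rho$ is a hub, and sampling any one of them serves $u$ at scale $\rho$. Lemma 6 gives $d(H_\rho(u,1))\ge128s\theta-\theta$. Since $c\cdot d=1$, the nodes of cost above $1/\theta$ have total weight at most $\theta$. Therefore
$$d(H_\rho(u,1))\ge64s\theta,\qquad y_\rho\ge64s,\qquad d(N_\rho)\ge\theta y_\rho/2.\tag{4}$$

A union bound over the sets $N_\rho$ would lose the number of scales. The following lemma uses the rates (3) to avoid this loss.

**Lemma 8.** One can compute in polynomial time a family of *test sets* of hubs with two properties:

- every $N_\rho$ with $\rho\in I$ contains a test set;
- the expected number of test sets with no node sampled at level $\theta$ is at most $4^{-s}/2$.

**Proof.** For $\rho\in I$, let
$$f(\rho)=1+\sum_{\rho'\in I,\ \rho'>\rho}\frac1{y_{\rho'}}.$$
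For $v\in N_\rho$, let $b(v)$ be the largest critical scale not exceeding $c(v)$. Thus $b(v)\ge\rho$. We first show that
$$\lambda_\theta(v)\ge\frac{d(v)}{\theta}\,f(b(v)).\tag{5}$$
Consider $\rho'\in I$ with $\rho'>b(v)$. Then $\rho'>c(v)$ and $\rho'\ge4\rho$. It follows that $\delta(u,v)\le\rho'$ and, by (1), that $\delta(v,u)\le2\rho'$. Hence
$$H_{\rho'}(u,1)\subseteq H_{\rho'}(v,3)\subseteq H_{\rho'}(u,4).$$
By (4), $\theta\le W_{\rho'}(v)\le\theta y_{\rho'}$. So $\rho'$ appears in the sum in (3), with a term of at least $1/(\theta y_{\rho'})$. This proves (5).

Partition $I$ into the blocks $I_j=\{\rho\in I\mid2^j\le f(\rho)<2^{j+1}\}$ for $j\ge0$. Since $f$ is decreasing, each block consists of consecutive members of $I$. In a non-empty block, the values $1/y_\rho$ of all members but the smallest sum to $f(\min I_j)-f(\max I_j)<2^j$. The smallest member adds at most 1. Therefore
$$\sum_{\rho\in I_j}\frac1{y_\rho}\le2^{j+1}.\tag{6}$$

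The numbers $\frac14(\frac34)^j$ sum to 1. So for each $\rho\in I$ we can choose an index $j=j(\rho)$ for which the set
$$T_\rho=\{v\in N_\rho\mid b(v)\in I_j\}$$
has weight at least $\frac14(\frac34)^jd(N_\rho)$. Put $a_j=\frac18(\frac32)^j$. By (4) and (5), $\sum_{v\in T_\rho}\lambda_\theta(v)\ge a_jy_\rho$. Hence
$$\Pr[\text{no node of }T_\rho\text{ is sampled}]\le e^{-a_jy_\rho}.\tag{7}$$

Call $\rho$ *near* if $\rho\in I_{j(\rho)}$, and *far* otherwise. The test sets are the sets $T_\rho$ of all near scales and, for each index $j$ of some far scale, the set $T_{\rho_j}$ of the smallest far scale $\rho_j$ with that index.

The first property is immediate for near scales. Let $\rho$ be far, with index $j$. Any $v\in T_\rho$ has $\rho\le b(v)\in I_j$, and $\rho\notin I_j$. So $\rho$ is smaller than every member of $I_j$. Every $v\in T_{\rho_j}$ therefore satisfies $c(v)\ge b(v)>\rho$ and $\delta(u,v)\le4\rho_j\le4\rho$. Thus $T_{\rho_j}\subseteq N_\rho$.

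For the second property, put $y=64s$. Since $a_jy\ge1$, the function $ze^{-a_jz}$ is decreasing for $z\ge y$, and so $e^{-a_jy_\rho}\le(y/y_\rho)e^{-a_jy}$. By (6) and (7), the test sets of index $j$ contribute at most
$$e^{-a_jy}+\sum_{\rho\in I_j}\frac y{y_\rho}e^{-a_jy}\le3\cdot2^jy\,e^{-a_jy}.$$
As $(3/2)^j\ge1+j/2$, we have $a_jy\ge8s+4j$. The total is at most
$$192s\,e^{-8s}\sum_{j\ge0}(2e^{-4})^j\le200s\,e^{-8s}\le4^{-s}/2.\qquad\blacksquare$$

We can now finish the proof of Theorem 4. For each triple with $s(\theta,u,t)\ge1$, apply Lemma 8 to $u$ and, symmetrically, to $t$. Let $F(\theta,u,t)$ count the test sets in these two families that have no sampled node. If $s(\theta,u,t)=0$, put $F(\theta,u,t)=1$. In both cases $\mathbb E F(\theta,u,t)\le4^{-s(\theta,u,t)}$, and by Lemma 7 we have $F(\theta,u,t)\ge1$ whenever $X_\theta$ does not join $u$ and $t$.

By Lemma 5, the quantity
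$$\Phi=21\sum_\theta\theta\,\mathrm{rad}_\theta+\sum_{(\theta,u,t)}w(\theta,u,t)F(\theta,u,t)$$
is always at least the left side of the inequality in the theorem. For a suitable $\gamma=O(\log k)$, its expectation is at most the right side.

The coins of Step 3 are independent and have rational biases. Each conditional expectation of $\Phi$ is a sum of polynomially many explicit products, so it can be computed exactly. We fix the coins one at a time without increasing this expectation. The resulting sets satisfy Theorem 4. ■

Pairs of large connectivity must be joined with certainty. The bound we need is the known one for the Steiner forest relaxation (see Bateni, Hajiaghayi, and Liaghat (2018)). It also follows quickly from the lemmas above.

**Lemma 9.** Given costs $c$, one can find in deterministic polynomial time a set $X^*$ of cost $O(\log k)\,(c\cdot d)$ that joins every pair of terminals with $\kappa(u,t)\ge1/4$.

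**Proof.** Use the single level $\theta=2^{-10}$. All these pairs have $s(\theta,u,t)\ge1$. Each set $N_\rho$ depends only on its terminal and its scale, so these pairs give rise to $O(k\log k)$ such sets. By (4), each has weight at least $1/32$. Thus $32d$ is a fractional hitting set for them, and the greedy algorithm finds a hitting set of cost $O(\log k)$ (Chvátal (1979)).

In Step 3, buy the disks of this hitting set instead of sampling. Lemma 7 shows that all the pairs are joined. Since $\theta$ is a constant, the proof of Lemma 5 bounds the total cost by $O(\log k)$. ■

## 3 Tree Packings

We now prove Theorem 1. The sets of Section 2 depend on the costs. We remove this dependence by the ellipsoid argument of Carr and Vempala (2000), which Moss and Rabani also use.

**Lemma 10.** Let $b$ be a rational vector, and let $\mathcal Y$ be a finite set of rational vectors of the same dimension and of polynomial encoding length. Suppose that a polynomial time algorithm, given any rational $w\ge0$, returns $y\in\mathcal Y$ with $w\cdot y\le w\cdot b$. Then one can compute in polynomial time a convex combination of its outputs that is at most $b$ in every coordinate.

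**Proof.** The system
$$w\ge0,\qquad w\cdot(y-b)\ge1\quad\forall y\in\mathcal Y$$
is infeasible, and the given algorithm is a separation oracle for it. The ellipsoid method (Grötschel, Lovász, and Schrijver (1993)) produces polynomially many outputs $y$ whose constraints, together with $w\ge0$, are already infeasible. By Farkas' lemma, a convex combination of these outputs is at most $b$. It can be found by solving a linear program of polynomial size. ■

We begin with part 2 of the theorem. For every pair of terminals with $0<\kappa(u,t)<1/4$ and every integer $s$ with $1\le s\le\log k$, put in $\Theta$ the largest power of two not exceeding $\kappa(u,t)/(256s)$. Then $|\Theta|\le k^3$. The levels are distinct powers of two below $2^{-10}$, so $\sum_\theta1024\,\theta\le1$.

Represent a tuple $(X_\theta)$ by a vector with two kinds of coordinates. The coordinate of a node $v$ is $\sum_{\theta:\,v\in X_\theta}\theta$. The coordinate of a triple $(\theta,u,t)$ is 1 if $X_\theta$ does not join $u$ and $t$, and 0 otherwise. Theorem 4 supplies the algorithm required by Lemma 10, with the multipliers of the node coordinates acting as costs. We obtain a distribution on tuples such that, for all $v$ and all $(\theta,u,t)$,
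$$\sum_\theta\theta\Pr[v\in X_\theta]\le\gamma\,d(v),\qquad\Pr[X_\theta\text{ does not join }\{u,t\}]\le4^{-s(\theta,u,t)}.\tag{8}$$
If $\Theta$ is empty, this step is omitted. In the same way, Lemmas 9 and 10 give a random set $X^*$ that always joins all terminal pairs with $\kappa\ge1/4$ and satisfies $\Pr[v\in X^*]=O(\log k)\,d(v)$.

Draw $X^*$ and a tuple. Independently choose at most one level, taking $\theta$ with probability $1024\,\theta$. Let $X=X^*\cup X_\theta$, or $X=X^*$ if no level is chosen. This distribution has polynomial support, and (8) gives $\Pr[v\in X]=O(\log k)\,d(v)$.

Consider $U\subseteq R$ with $|U|\ge2$. If $\kappa(U)=0$ there is nothing to prove, and if $\kappa(U)\ge1/4$ then $X^*$ joins $U$. Otherwise let $s=\lfloor\log|U|\rfloor$. Some $\theta\in\Theta$ satisfies
$$\frac{\kappa(U)}{512s}<\theta\le\frac{\kappa(U)}{256s}.$$
Fix $u\in U$. Every other $t\in U$ has $s(\theta,u,t)\ge s$. By (8), the probability that $X_\theta$ does not join $U$ is at most
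$$(|U|-1)\,4^{-s}\le(2^{s+1}-2)\,4^{-s}\le1/2.$$
Therefore
$$\Pr[X\text{ joins }U]\ge512\,\theta\ge\kappa(U)/\log|U|,$$
which proves part 2.

Part 1 is unaffected by scaling $d$, so assume $d\le1$. Then $\kappa(U)\le1$ for every $U$. For each $X$ in the support of the distribution, give each component of $G[X]$ the weight $\Pr[X]/\lceil C\log k\rceil$, adding weights when a component recurs. By part 2 this is a packing. After increasing $C$, it has the required coverage. ■

## 4 The Lower Bound

This section proves Theorem 2. Fix an integer $L\ge1$ and put $m=2^{6L+1}$. The graph contains a clique $Z$ of $m$ nodes of weight 1. For each $D\in\{2^{L+1},\dots,2^{2L}\}$ it also contains a *class* of $m^3$ terminals of weight $D$. Each terminal of class $D$ is adjacent to $D$ nodes of $Z$ and to nothing else. Thus $k=Lm^3\le2^{22L}$, and there are at most $2k$ nodes.

Choose the neighborhoods uniformly and independently. For $S\subseteq Z$, let $h_D(S)$ be the fraction of class $D$ that has a neighbor in $S$. By Hoeffding's inequality, $h_D(S)$ exceeds its expectation by more than $1/m$ with probability at most $e^{-2m}$. Since $L2^me^{-2m}<1$, we can fix a graph in which this happens for no $D$ and no $S$.

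Let $2\le q\le k^{1/22}$, so that $q\le2^L$. The next lemma bounds the combined use of one set $S$ to all $L$ classes.

**Lemma 11.** Every $S\subseteq Z$ satisfies $h_D(S)\le2|S|D/m$ for all $D$, and
$$\sum_D\frac{h_D(S)^q}{D}=O\Big(\frac{|S|}{m\log q}\Big).$$

**Proof.** We may assume that $S$ is non-empty. Put $x_D=|S|D/m$. A random neighborhood of size $D$ meets $S$ with probability at most $x_D$. So $h_D(S)\le x_D+1/m\le2x_D$.

It remains to show that $\sum_Dh_D(S)^q/x_D=O(1/\log q)$. The numbers $x_D$ form a geometric progression with ratio 2. Hence the terms with $x_D>\frac18\log q$ sum to at most $16/\log q$.

Suppose that $x_D\le\frac18\log q$. Then $|S|/m\le1/8$, because $D\ge\log q$. We use $D\le m/2$ and the inequality $1-z\ge4^{-z}$ for $0\le z\le1/2$. A random neighborhood misses $S$ with probability
$$\prod_{i=0}^{D-1}\Big(1-\frac{|S|}{m-i}\Big)\ge\Big(1-\frac{2|S|}m\Big)^D\ge2^{-4x_D}\ge q^{-1/2}.$$
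Hence $h_D(S)\le1-q^{-1/2}+1/m\le1-\frac12q^{-1/2}$. Bound two of the factors of $h_D(S)^q$ by $2x_D$, and the other $q-2$ by this last estimate. The terms under consideration then sum to at most
$$e^{-(q-2)/(2\sqrt q)}\sum_{x_D\le\frac18\log q}4x_D\ \le\ e^{-(q-2)/(2\sqrt q)}\log q=O(1/\log q).\qquad\blacksquare$$

Draw $q$ terminals of class $D$ uniformly and independently, and let $U$ be the resulting set. Call the draw *good* if the $q$ neighborhoods are pairwise disjoint, in which case $|U|=q$. Applying the first claim of Lemma 11 to a neighborhood shows that the draw fails to be good with probability at most
$$\binom q2\frac{2D^2}m\le\frac12.$$

A good set $U$ has $\kappa(U)=D$. Indeed, a node set of weight below $D$ contains no member of $U$ and leaves each member a neighbor in the clique, while a single member is a cut of weight $D$. Moreover, a packing designed for $U$ attains coverage $D$. Number the neighbors of each member from 1 to $D$, and let the $i$-th set, of weight 1, consist of $U$ and the $i$-th neighbor of each member.

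Now take any packing, with weights $\lambda_T$. Let $\alpha$ be the minimum, over all classes and all good sets $U$, of the coverage of $U$ divided by $\kappa(U)$. A connected set that contains a good $U$ contains a neighbor of each member of $U$. Averaging over the draws from class $D$ therefore gives
$$\frac{\alpha D}2\le\sum_T\lambda_T\,h_D(T\cap Z)^q.$$
Divide by $D$ and sum over the $L$ classes. By Lemma 11 and the capacities of the clique,
$$\frac{\alpha L}2\le O\Big(\frac1{m\log q}\Big)\sum_T\lambda_T|T\cap Z|=O\Big(\frac1{\log q}\Big).$$
Since $L\ge(\log k)/22$, this proves Theorem 2. ■

## 5 The Prize Collecting Problem

The cut relaxation in Theorem 3 is
$$\begin{array}{lll}
\text{minimize}&c\cdot d+\sum_i\pi_iz_i&\\[2pt]
\text{subject to}&d(\Gamma)+z_i\ge1&\forall i,\ \forall\,\Gamma\subseteq V\text{ separating two nodes of }U_i,\\[2pt]
&d,z\ge0.&
\end{array}$$
Minimum node cut computations separate its constraints, so it can be solved in polynomial time.

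Let $(d,z)$ be an optimal solution. Then $\kappa(U_i)\ge1-z_i$ for every $i$. Apply part 2 of Theorem 1 to the weights $\lceil\log q\rceil d$, and put $\beta=\lceil C\log k\rceil\lceil\log q\rceil$. The random set $X$ satisfies
$$\Pr[v\in X]\le\beta d(v),\qquad\Pr[X\text{ does not join }U_i]\le z_i.$$
Hence the expectation of $c(X)+\beta\bar\pi(X)$ is at most $\beta\cdot\mathrm{LP}$. We return a set in the support that minimizes this quantity. This proves Theorem 3. ■

Relative to this relaxation, the factor $\beta$ is optimal up to a constant for the values of $k$ and $q$ in Theorem 2. To see this, scale the weights $d$ of that graph to be at most 1. Take all sets of $q$ terminals as demands and put $z_i=1-\kappa(U_i)$, which is feasible.

Suppose that a factor $\beta'$ can be attained on this graph for all costs and penalties. Given multipliers $c$ and $w$, use the penalties $w_i/\beta'$. This gives a set $X$ with
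$$c(X)+\sum_{i:\ U_i\text{ not joined}}w_i\le\beta'(c\cdot d)+w\cdot z.$$
The duality argument of Lemma 10 then yields a distribution with $\Pr[v\in X]\le\beta'd(v)$ and $\Pr[X\text{ joins }U_i]\ge\kappa(U_i)$. Its components, with weights divided by $\beta'$, form a packing in which each $U_i$ has coverage at least $\kappa(U_i)/\beta'$. By Theorem 2, $\beta'=\Omega(\log k\log q)$.

Without the LMP requirement, the factor $\log q$ disappears. One pays the penalties of the demands with $z_i>1/2$ and joins the others using Lemma 9.

## 6 Concluding Remarks

Moss and Rabani obtain a packing from a prize collecting algorithm. Here both come from rounding the node weights directly, and the argument includes a proof of the rooted theorem that uses no primal-dual algorithm.

Their trimming arguments for the quota and budget problems should not be expected to extend to arbitrary pairs. Already the quota problem for pairs contains a version of densest $k$-subgraph (Hajiaghayi and Jain (2006)).

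Two questions remain. Our lower bound on the LMP factor for large demands concerns the cut relaxation, and we do not know whether the factor $\log q$ is needed when comparing with the integer optimum. Also, our packings are fractional. It would be interesting to know how much of Theorem 1 holds for integral packings under integral capacities.
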